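# The Exact Rate–Risk Frontier for Locating the Minimizer of a Smooth Strongly Convex Function in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast a first-order algorithm with noisy gradients can forget its initialization when its error is measured by entropic risk. The objective is $L$-smooth and $\mu$-strongly convex, the oracle returns only gradients, the noise is isotropic Gaussian, and the error is the squared distance to the minimizer. For every number $N$ of queries, every condition number and every risk-averseness level, we determine the least $\tau$ for which some algorithm has entropic risk at most $\tau\|x_0-x_*\|^2+\mathrm{const}$, in dimension $d\ge 2N+2$. The lower bound covers nonlinear, adaptive and randomized algorithms. The answer comes from an explicit scalar recursion, and a two-phase momentum method attains it. In the risk-neutral limit we recover the exact noiseless complexity of Taylor and Drori. The same recursion gives the exact minimax error of deterministic algorithms under adversarial gradient errors of bounded total energy. In the small-noise large-deviation limit, it also gives the minimax entropic value at risk and the optimal tail exponent. For suboptimality in function value, we locate the frontier to within $\lceil 6\sqrt{L/\mu}\rceil$ queries on an explicit range of risk levels.

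## 1 Introduction

Momentum speeds up gradient methods, but it also makes them more sensitive to gradient errors. A user who runs an algorithm once cares about the chance of a bad run, which the expected error describes poorly. Can and Gürbüzbalaban [1] therefore proposed to design momentum methods using the *entropic risk* and the *entropic value at risk* (EV@R). For a three-parameter family of methods, they bounded the entropic risk of suboptimality by a noise term plus a decaying multiple of the initial error. The decay they certify slows down as the risk-averseness parameter $\theta$ grows.

Beyond quadratics, this trade-off is a property of upper bounds for one family of methods. Two questions remain. *(i) Which combinations of rate and risk can be achieved by any algorithm at all? (ii) Which algorithm achieves the best ones?*

We answer both for the squared distance to the minimizer in dimension $d\geq 2N+2$. Normalize $\mu=1$. Our first contribution is a momentum method, RA-ITEM, with one design parameter $a>0$. For arbitrary gradient errors $w_k$, its output $z_N$ satisfies

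$$
p_N(a)\,\|z_N-x_*\|^2\le a\|x_0-x_*\|^2+\sum_{k=1}^N\|w_k\|^2 ,
$$

where $p_N(a)$ is computed by a scalar recursion. Under Gaussian noise its entropic risk remains finite at the critical level $\theta=p_N(a)$ (Theorem 1).

Our second contribution is a matching lower bound (Proposition 1). It shows that the curve

$$
(\theta,\tau)=\big(p_N(a),\ a/p_N(a)\big),\qquad a>0,
$$

is the Pareto frontier between risk-averseness and contraction over all algorithms (Theorem 2). This holds at every finite horizon and noise level. It covers the accelerated regime, the noise-dominated regime and the whole transition between them.

Our third contribution is a set of exact minimax formulas that follow from the frontier. They concern energy-bounded errors and, in the small-noise limit, EV@R and tail probabilities (Theorem 3). Theorem 4 transfers the frontier to function values at a cost of $\lceil6\sqrt{L/\mu}\rceil$ queries, for $a<2\sqrt{L/\mu}$.

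The lower bound is the main difficulty. A function can hide its minimizer through its geometry, by revealing one direction per query, or through the noise. Taking the larger of the two resulting bounds loses constants. We construct one function that uses both mechanisms in the proportions dictated by the method. The cost of hiding a direction must stay bounded wherever the algorithm queries, including at points it has already visited. This follows from a monotonicity property of the recursion.

### 1.1 Other related work

Without noise, the exact complexity for the distance criterion is attained by the information-theoretic exact method (ITEM) of Taylor and Drori [2], with the lower bound in [3]. Drori [4] recently solved the noiseless function-value problem. We borrow the three-sequence form of ITEM and one ingredient of its Lyapunov function. Our hard functions follow the resisting-oracle and zero-chain approach of [3–6]. As in [3, 4], their gradients are described by convex combinations of finitely many vectors. Adding a radial piece to neutralize distant queries is also a known device; see [7].

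With noise, multistage methods attain the optimal order in expectation [8, 9]. Trade-offs between rate and robustness for constant-parameter methods are studied in [10, 11]. The paper [12] extends [1] to cumulative suboptimality and biased noise. Performance estimation gives upper bounds under absolute errors [13], and [14] derives large-deviation rates for stochastic gradient descent.

Two recent works are especially close. Pasechnyuk-Vilensky and Takáč [15] find the exact optimum under an error-energy budget for quadratics, among fixed-coefficient linear methods whose noiseless output is the Chebyshev iterate. Van Parys [16] finds the leading term of the optimal failure exponent as $N\to\infty$ for nonsmooth convex problems. He uses a change of measure that masks gradients, and relates the small-noise limit to an energy budget. Our Gaussian lower bound uses the same principle. The link between exponential costs and quadratic games goes back to Jacobson [17]. To our knowledge, no exact finite-horizon minimax result with additive gradient noise was known for the full smooth strongly convex class.

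**Notations.** The class $\mathcal S_\mu^L(\mathbb R^d)$ consists of the $\mu$-strongly convex, $L$-smooth functions, where $0<\mu<L$. We put $\kappa=L/\mu$ and $\ell=\kappa-1$. Throughout, $\mu=1$ and $x_0=0$. The general case follows by translating and replacing $(f,w_k,\sigma,\theta)$ with $(f/\mu,\,w_k/\mu,\,\sigma/\mu,\,\theta/\mu^2)$.

**Organization.** Section 2 gives the model and the risk measures. Section 3 states the main results, and Section 4 extends them. The longer proofs are in the appendices.

## 2 Preliminaries and background

### 2.1 Algorithms with noisy gradients

An *$N$-query algorithm* selects points $y_1,\dots,y_N$, receives

$$
g_k=\nabla f(y_k)+w_k ,
$$

and returns a point $\hat x$. Each query and the output are arbitrary measurable functions of the earlier answers and of a random seed. The algorithm may know every problem parameter, but it does not see function values. Its loss is $S=\|\hat x-x_*\|^2$.

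**Assumption 1.** The $w_k$ are independent $\mathcal N(0,\sigma^2I_d)$ vectors, independent of the seed, with $\sigma>0$.

### 2.2 Entropic risk and entropic value at risk

With the scaling of [1], for $\theta>0$ and $\zeta\in(0,1)$ let

$$
\mathbf r_{N,\sigma^2}(\theta)=\frac{2\sigma^2}{\theta}\log\mathbb E\,e^{\frac{\theta}{2\sigma^2}S},\qquad
\mathrm{EV@R}_{1-\zeta}[S]=\inf_{\theta>0}\Big\{\mathbf r_{N,\sigma^2}(\theta)+\frac{2\sigma^2}{\theta}\log\frac1\zeta\Big\}.
$$

The value at risk is $\mathrm{V@R}_{1-\zeta}[S]=\inf\{t:\mathbb P(S>t)\le\zeta\}$. The conditional value at risk lies between the two: $\mathrm{V@R}\le\mathrm{CV@R}\le\mathrm{EV@R}$ [18].

We call $\tau$ *achievable at level $\theta$* if, under Assumption 1, there are an $N$-query algorithm and a finite constant $C$ such that

$$
\mathbf r_{N,\sigma^2}(\theta)\le\tau\|x_*\|^2+C\qquad\text{for all }f\in\mathcal S_1^\kappa(\mathbb R^d).\tag{1}
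$$

The constant $C$ may depend on everything except $f$. Thus $\tau$ plays the role of the factor $\bar\rho^{2N}$ in the bounds of [1].

## 3 Main results for strongly convex smooth objectives

### 3.1 The risk-averse exact method

Fix $a>0$. Start from $p_0=a$ and $m_0=\bar m_0=\pi_0=M_0=0$. For $k\ge1$, compute in order

$$
\begin{aligned}
&\Gamma_k=\frac{2M_{k-1}}{\ell}-\pi_{k-1}\bar m_{k-1},\qquad
c_k=\min\Big\{1,\ \frac{p_{k-1}}{\ell}+\sqrt{\frac{p_{k-1}^2}{\ell^2}+p_{k-1}\Gamma_k}\Big\},\\
&m_k=\frac{M_{k-1}+c_k}{\ell},\qquad K_k=\frac{c_k^2}{p_{k-1}},\qquad D_k=1+K_k,\\
&p_k=\frac{(p_{k-1}+c_k)^2}{p_{k-1}+c_k^2}=p_{k-1}+1-\frac{(1-c_k)^2}{D_k},\\
&\bar m_k=\begin{cases}m_k,&c_k<1,\\K_k/2,&c_k=1,\end{cases}\qquad
\pi_k=\frac{\bar m_k}{D_k},\qquad M_k=\ell\bar m_k+\pi_k(1-c_k).
\end{aligned}\tag{2}
$$

The choice of $c_k$ ensures

$$
K_k\le\frac{2c_k}{\ell}+\Gamma_k=2m_k-\pi_{k-1}\bar m_{k-1},\quad\text{with equality if }c_k<1.\tag{3}
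$$

Put $\lambda_k=\kappa\bar m_{k-1}/(\ell m_k)$ and $\eta_k=c_k/(p_{k-1}+c_k)$. The method **RA-ITEM** starts from $z_0=x_0$, iterates

$$
\begin{aligned}
y_k&=z_{k-1}+\lambda_k(x_{k-1}-z_{k-1}),\\
x_k&=y_k-g_k/\kappa,\\
z_k&=(1-\eta_k)z_{k-1}+\eta_k(y_k-g_k),
\end{aligned}\tag{4}
$$

and returns $\hat x=z_N$. For given $a$, its coefficients depend on neither $N$ nor $\sigma$.

**Lemma 1.** *The recursion (2) is well defined and has the following properties.*

*(a) For $k\geq1$, we have $0<\bar m_k\le\min\{m_k,K_k\}$, $\ c_k\le p_k-p_{k-1}\le1$, and $M_k\le p_k-a$.*

*(b) There is an integer $n_*\ge0$ such that $c_k<1$ exactly for $k\le n_*$. It is zero if and only if $a\ge\ell/2$. Moreover, $n_*=O\big(\sqrt\kappa\log(e+\sqrt\kappa/a)\big)$ with an absolute constant.*

*(c) The sequences $m_k$, $c_k$ and $D_k-m_k$ are nondecreasing on $1\le k\le n_*$.*

The method therefore has two phases. For $n_*$ steps it accelerates as strongly as (3) permits. Afterwards $\eta_k=1/p_k$, so it averages the points $y_k-g_k$ with equal weights, and each query adds exactly one to $p_k$.

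**Theorem 1.** *Let $f\in\mathcal S_1^\kappa(\mathbb R^d)$, in any dimension. For every $N\ge1$ and every error sequence, RA-ITEM satisfies*

$$
p_N\|z_N-x_*\|^2\le a\|x_*\|^2+\sum_{k=1}^N\|w_k\|^2.\tag{5}
$$

*Under Assumption 1,*

$$
\mathbf r_{N,\sigma^2}(p_N)\le\frac{a\|x_*\|^2+\sigma^2d\,\Lambda_N}{p_N},\qquad
\mathrm{EV@R}_{1-\zeta}[S]\le\frac{a\|x_*\|^2+2\sigma^2\log\frac1\zeta+\sigma^2d\,\Lambda_N}{p_N}.\tag{6}
$$

*Here $\Lambda_N<\infty$ depends only on $(a,\kappa,N)$. If $\kappa\ge37$, then $\Lambda_N\le18\log(1+2p_N/\sqrt\ell)$.*

### 3.2 The rate–risk frontier

The next result shows that no algorithm improves on (5).

**Proposition 1.** *Let $a>0$, $N\geq1$ and $d\ge2N+2$. There are numbers $X_a\ge1$ and $E_a\ge0$ with*

$$
aX_a+E_a=p_N(a)\tag{7}
$$

*such that the following hold for every $t>0$.*

*(i) For every deterministic $N$-query algorithm, there are $f\in\mathcal S_1^\kappa(\mathbb R^d)$ with $\|x_*\|^2=tX_a$ and errors with $\sum_k\|w_k\|^2\le tE_a$ for which $S\ge t$.*

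*(ii) For every $\varepsilon>0$ there is $\sigma_0>0$ with the following property. Under Assumption 1 with $\sigma<\sigma_0$, every $N$-query algorithm admits an $f\in\mathcal S_1^\kappa(\mathbb R^d)$ with $\|x_*\|^2=tX_a$ and*

$$
\mathbb P(S>t-\varepsilon)\ge\exp\Big(-\frac{tE_a+\varepsilon}{2\sigma^2}\Big).
$$

**Lemma 2.** *The function $a\mapsto p_N(a)$ is a concave, continuously differentiable, increasing bijection of $(0,\infty)$, and $p_N'(a)=X_a$.*

We can now state the main theorem.

**Theorem 2 (exact frontier).** *Let $\kappa>1$, $N\ge1$, $d\ge2N+2$ and $\sigma,\theta>0$. The least $\tau$ achievable at level $\theta$ is*

$$
\tau_N(\theta)=\frac{p_N^{-1}(\theta)}{\theta}.
$$

*It is achieved by RA-ITEM with $a=p_N^{-1}(\theta)$.*

*Proof.* Achievability follows from (6). Conversely, suppose that an algorithm satisfies (1). Given $s>0$, run it on $s^{-2}f(s\,\cdot)$ and multiply its output by $s$. This gives an algorithm for noise level $s\sigma$ whose risk at level $\theta$ is at most $\tau\|x_*\|^2+s^2C$.

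Apply Proposition 1(ii) with $t=1$ and $a=p_N^{-1}(\theta)$. For all small $s$,

$$
\tau X_a+s^2C\ge1-\varepsilon-\frac{E_a+\varepsilon}{\theta}.
$$

Let $s\to0$ and then $\varepsilon\to0$. By (7), $\tau X_a\ge aX_a/\theta$. ∎

**Remark 1 (the two ends).** For $\theta\ge N+\ell/2$, Lemma 1(b) gives $\tau_N(\theta)=1-N/\theta$. At the other end, expand (2) to first order as $a\to0$. This gives $p_k-a=2M_k$ and

$$
\sqrt{p_{k+1}}=\frac{\kappa\sqrt{p_k}+\sqrt{\kappa p_k-\ell a}}{\ell}.
$$

With $p_k/a=1+A_k/\kappa$, this is the recursion for the coefficients $A_k$ of ITEM. Hence $\tau_N(0+)$ is the exact noiseless constant of [2, 3].

**Example 1.** With one query and $\theta\le(\kappa+1)/2$,

$$
\tau_1(\theta)=\frac{(\kappa-1)^2}{(\kappa+1)^2-4\theta}.
$$

For $\kappa=3$, $N=2$ and $a=0.1$, we get $c_1=0.1$, $c_2\approx0.4707$ and $p_2\approx1.1896$. The construction in Appendix A.3 gives $X_a\approx6.733$ and $E_a\approx0.5163$, in agreement with (7).

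### 3.3 Minimax EV@R and tail probabilities

For $R,E>0$ define

$$
\mathcal E_N(R,E)=\inf_{a>0}\frac{aR^2+E}{p_N(a)}.
$$

**Theorem 3.** *Fix $\kappa>1$, $N\geq1$, $R>0$ and $d\ge2N+2$. Below, infima are over $N$-query algorithms and suprema are over $f\in\mathcal S_1^\kappa(\mathbb R^d)$ with $\|x_*\|\le R$.*

*(i) For deterministic algorithms and adversarial errors with $\sum_k\|w_k\|^2\le E$, where $E>0$, the minimax value of $S$ is $\mathcal E_N(R,E)$.*

*(ii) Under Assumption 1, let $\sigma\to0$ and $2\sigma^2\log(1/\zeta)\to E\in(0,\infty)$. Then*

$$
\inf\sup\ \mathrm{EV@R}_{1-\zeta}[S]\longrightarrow\mathcal E_N(R,E).
$$

*The same limit holds for V@R and CV@R.*

*(iii) Under Assumption 1, for $0<t<R^2$,*

$$
\lim_{\sigma\to0}\ -2\sigma^2\log\inf\sup\ \mathbb P(S>t)=\sup_{a>0}\{t\,p_N(a)-aR^2\}.
$$

In this limit, designing for EV@R over all algorithms reduces to choosing the scalar $a$.

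## 4 Extensions to suboptimality and to sub-Gaussian noise

Let $\tau_N^{f}(\theta)$ be the infimum of the $\tau$ achievable at level $\theta$ when the loss $S$ is replaced by $2(f(\hat x)-f(x_*))$.

**Theorem 4.** *Let $J=\lceil6\sqrt\kappa\rceil$ and $0<a\le2\sqrt\kappa$. An explicit momentum method with $N+J$ queries satisfies, for all $f\in\mathcal S_1^\kappa(\mathbb R^d)$ and all errors,*

$$
2p_N(a)\big(f(\hat x)-f(x_*)\big)\le a\|x_*\|^2+\sum_{k=1}^{N+J}\|w_k\|^2.\tag{8}
$$

*Consequently, if $0<\theta<p_N(2\sqrt\kappa)$ and $d\ge2(N+J)+2$, then*

$$
\tau_{N+J}(\theta)\le\tau^f_{N+J}(\theta)\le\tau_N(\theta).
$$

By Lemma 1(b), this range of $\theta$ extends at least to $N-O(\sqrt\kappa)$.

**Remark 2 (sub-Gaussian noise).** Suppose only that $\mathbb P(\|w_k\|\ge t\mid\text{past})\le2e^{-t^2/(2\sigma^2)}$, which allows bias. Integrating the tail gives $\mathbb E[e^{s\|w_k\|^2/(2\sigma^2)}\mid\text{past}]\le\frac{1+s}{1-s}$ for $0<s<1$. Then (5) yields the dimension-free bound

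$$
\mathbf r_{N,\sigma^2}(sp_N)\le\frac{a\|x_*\|^2}{p_N}+\frac{2\sigma^2N}{sp_N}\log\frac{1+s}{1-s}.
$$

## 5 Conclusion

For the squared distance to the minimizer in dimension $d\geq2N+2$, one scalar recursion describes the whole trade-off between contraction and entropic risk. A momentum method that accelerates and then averages attains every point of it. Two questions remain open. We have not determined the best additive constant in (1), so our EV@R formula is exact only in the large-deviation limit. For function values, Theorem 4 leaves a gap of $\lceil6\sqrt\kappa\rceil$ queries.

## Appendix A. Proofs of Section 3

### A.1 Proof of Lemma 1

**(a)** Assume inductively that $\bar m_{k-1}\geq0$ and $0\le\pi_{k-1}<1$. Since $M_{k-1}\geq\ell\bar m_{k-1}$, we have

$$
\Gamma_k\ge M_{k-1}/\ell\ge0,\qquad m_k>\bar m_{k-1}.\tag{9}
$$

So $c_k$ is well defined and positive. If $c_k<1$, equality in (3) gives $K_k\ge m_k=\bar m_k$. If $c_k=1$, then (3) gives $\bar m_k=K_k/2\le m_k$. In both cases $\pi_k\le1-1/D_k<1$. Therefore

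$$
c_k\le c_k+\pi_k(1-c_k)\le1-\frac{1-c_k}{D_k}\le p_k-p_{k-1}\le1.
$$

Also

$$
M_k\le M_{k-1}+c_k+\pi_k(1-c_k),\quad\text{with equality if }c_k<1.\tag{10}
$$

Summing gives $M_k\le p_k-a$. For later use, $K_k\le2m_k\le2(p_{k-1}+c_k)/\ell$ shows that

$$
\varrho_k:=c_k/p_{k-1}\quad\text{satisfies}\quad\varrho_k^2\le2(1+\varrho_k)/\ell.\tag{11}
$$

**(b)** If $c_k=1$, then $\Gamma_{k+1}=K_k-K_k^2/(4D_k)\ge K_k/D_k=1/p_k$, so $c_{k+1}=1$. Also $c_1=\min\{1,2a/\ell\}$. It remains to bound the length of the first phase.

In that phase, $K_k\le2m_k$ and $1+m_k\le D_k$ give

$$
p_k-p_{k-1}=\frac{2c_k-c_k^2+K_k}{D_k}\le\frac{2(c_k+m_k)}{D_k}\le2c_k+2\pi_k(1-c_k).
$$

By (10), $p_k-a\le2M_k$. So whenever $c_{k+1}<1$, (3) and (9) give

$$
1>c_{k+1}^2\ge\frac{p_k(p_k-a)}{2\kappa}.
$$

Put $u_k=(p_k-a)/a$. If the first phase is nonempty, then $u_1\ge2/\kappa$. As long as $c_{k+1}<1$, we have

$$
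u_k<\frac{\sqrt{2\kappa}}a,\qquad u_{k+1}\ge u_k+\sqrt{\frac{u_k(1+u_k)}{2\kappa}}.
$$

The second inequality implies $\sqrt{u_{k+1}}\ge\sqrt{u_k}+1/(4\sqrt\kappa)$ for $k\geq1$, so $u_k$ reaches $1$ in $O(\sqrt\kappa)$ steps unless the phase has ended. It also implies $u_{k+1}\ge(1+1/\sqrt{2\kappa})u_k$. The bound on $n_*$ follows.

**(c)** Let $k\le n_*$. The sequence $m_k$ increases by (9). From (2), $p_k\ge1-1/D_k\ge\pi_k$, and also $p_0>\pi_0$. Hence $\pi_{k-1}m_{k-1}\le p_{k-1}K_k=c_k^2<1$. Equality in (3) gives

$$
\frac1{\pi_k}=2+\frac{1-\pi_{k-1}m_{k-1}}{m_k},
$$

and the numerator is positive. Starting from $\pi_1>\pi_0$, induction shows that $\pi_k$ is nondecreasing.

Put $Y_k=K_k-m_k-c_k/\ell$. Then $Y_1=0$. For $k\geq2$, using $(1-\pi_{k-1})m_{k-1}=\pi_{k-1}(D_{k-1}-m_{k-1})$,

$$
Y_k=(1-\pi_{k-1})m_{k-1}+\frac{\pi_{k-1}(1-c_{k-1})}{\ell}=\pi_{k-1}\Big(1+\frac1\ell+Y_{k-1}\Big).
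$$

So $Y_k$ is nondecreasing. By (10), so is $\Gamma_k=Y_k+M_{k-1}/\ell$. The formula for $c_k$ now shows that $c_k$ is nondecreasing, and hence so is $D_k-m_k=1+Y_k+c_k/\ell$. ∎

### A.2 Proof of Theorem 1

**Step 1: two convexity inequalities.** The function $F(y)=f(y)-f(x_*)-\frac12\|y-x_*\|^2$ is convex and $\ell$-smooth, with $F(x_*)=0$ and $\nabla F(x_*)=0$. By [19, Theorem 2.1.5],

$$
F(y')\ge F(y)+\langle\nabla F(y),y'-y\rangle+\tfrac1{2\ell}\|\nabla F(y')-\nabla F(y)\|^2.
$$

Put $h_k=\nabla F(y_k)$ and $\psi_k=F(y_k)-\|h_k\|^2/(2\ell)$. The inequality gives $\psi_k\ge0$ and

$$
\begin{aligned}
\psi_{k+1}-\psi_k&\le\langle h_{k+1},\,(y_{k+1}-h_{k+1}/\ell)-(y_k-h_k/\ell)\rangle,\\
\psi_{k+1}&\le\langle h_{k+1},\,y_{k+1}-h_{k+1}/\ell-x_*\rangle.
\end{aligned}\tag{12}
$$

**Step 2: the effect of one error.** Define

$$
e_k=x_*-z_k,\qquad q_k=e_{k-1}+\frac{c_k}{p_{k-1}}h_k,\qquad\xi_k=w_k-c_kq_k.
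$$

Since $y_k-g_k=x_*-h_k-w_k$, the update (4) reads $(p_{k-1}+c_k)e_k=p_{k-1}q_k+c_kw_k$. Expanding gives

$$
p_k\|e_k\|^2+\frac{\|\xi_k\|^2}{D_k}=p_{k-1}\|q_k\|^2+\|w_k\|^2,\qquad
e_k-w_k=\frac{(1-c_k)e_k-\xi_k}{D_k}.\tag{13}
$$

**Step 3: the Lyapunov function.** Let $b_{k+1}=\ell(m_{k+1}-\bar m_k)=c_{k+1}+\pi_k(1-c_k)$. From (4),

$$
\ell m_{k+1}y_{k+1}=(b_{k+1}-\bar m_k)z_k+\ell\bar m_ky_k+\bar m_k(y_k-g_k).\tag{14}
$$

Together with (13), this yields

$$
\ell m_{k+1}y_{k+1}-\bar m_k(\ell y_k-h_k)-b_{k+1}x_*=-b_{k+1}e_k+\bar m_k(e_k-w_k)=-c_{k+1}e_k-\pi_k\xi_k.
$$

Adding the inequalities (12) with weights $\ell\bar m_k$ and $b_{k+1}$, we obtain

$$
\ell m_{k+1}\psi_{k+1}\le\ell\bar m_k\psi_k-\langle h_{k+1},\,c_{k+1}e_k+\pi_k\xi_k+m_{k+1}h_{k+1}\rangle.
$$

Set $V_k=2\ell m_k\psi_k+p_{k-1}\|q_k\|^2$. Using first (3), and then $\bar m_k\le m_k$ and (13),

$$
\begin{aligned}
V_{k+1}&\le2\ell\bar m_k\psi_k+p_k\|e_k\|^2-2\pi_k\langle h_{k+1},\xi_k\rangle-\pi_k\bar m_k\|h_{k+1}\|^2\\
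&\le V_k+\|w_k\|^2-\frac{\|\xi_k+\bar m_kh_{k+1}\|^2}{D_k}.
\end{aligned}
$$

For $k=0$, the terms containing $\bar m_0$ or $\pi_0$ are absent, and the first line gives $V_1\le a\|x_*\|^2$. Put $\chi_k=\xi_k+\bar m_kh_{k+1}$ for $k<N$, and $\chi_N=\xi_N$. Summing, and using (13) at $k=N$, gives

$$
p_N\|e_N\|^2\le a\|x_*\|^2+\sum_{k=1}^N\Big(\|w_k\|^2-\frac{\|\chi_k\|^2}{D_k}\Big).\tag{15}
$$

This proves (5).

**Step 4: Gaussian integration.** Fix $w_1,\dots,w_{k-1}$, which determine $q_k$. By (14), $y_{k+1}$ is affine in $w_k$, with coefficient $-\big((1-\eta_k)\bar m_k+\eta_kb_{k+1}\big)/(\ell m_{k+1})$. Hence $w_k\mapsto\chi_k$ is the identity plus a map with Lipschitz constant at most

$$
\epsilon_k=\frac{\ell\bar m_k\cdot(1-\eta_k)\bar m_k+b_{k+1}\cdot\ell\bar m_k\eta_k}{\ell\bar m_k+b_{k+1}}.
$$

This is a weighted average of two numbers that are smaller than one. Indeed, Lemma 1(a) gives

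$$
(1-\eta_k)\bar m_k\le(1-\eta_k)K_k=c_k\eta_k<1,\qquad\ell\bar m_k\eta_k\le(M_{k-1}+c_k)\eta_k<c_k\le1.
$$

So $w_k\mapsto\chi_k$ is a bijection with a $(1-\epsilon_k)^{-1}$-Lipschitz inverse. Therefore

$$
(2\pi\sigma^2)^{-d/2}\int e^{-\|\chi_k\|^2/(2\sigma^2D_k)}\,dw_k\le D_k^{d/2}(1-\epsilon_k)^{-d}.
$$

Insert (15) into $\mathbb E\,e^{p_NS/(2\sigma^2)}$. The terms $\|w_k\|^2$ cancel the exponents of the Gaussian densities. Integrating in the order $w_N,\dots,w_1$ proves the first bound in (6), with

$$
\Lambda_N=\sum_{k=1}^N\log\frac{D_k}{(1-\epsilon_k)^2}.
$$

The second bound follows by taking $\theta=p_N$ in the definition of EV@R.

**Step 5: the size of $\Lambda_N$.** Let $\ell\ge36$ and $T=2/\sqrt\ell$. By (11), $\varrho_k\le T\le1/3$. Thus $\eta_k\le1/4$ and $\pi_k\le K_k\le c_k/3$. It follows that

$$
\epsilon_k\le\eta_k(c_k+b_{k+1})\le\eta_k\min\{2,\tfrac73Tp_k\}\le\tfrac12,\qquad
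\log D_k\le K_k\le\tfrac43\eta_k\min\{1,Tp_k\}.
$$

Now use $-2\log(1-\epsilon)\le3\epsilon$ on $[0,\frac12]$, and $\eta_k\le(p_k-p_{k-1})/p_k$. We get

$$
\Lambda_N\le9\int_0^{p_N}\min\{1/p,T\}\,dp\le18\log(1+Tp_N).\qquad∎
$$

### A.3 Proof of Proposition 1

By the scaling $f\mapsto t f(\cdot/\sqrt t)$, it suffices to treat $t=1$. Let $n=\min\{n_*,N\}$. For indices $j\le n$, we have $\bar m_j=m_j$, and (3) is an equality.

**Step 1: a triangular array.** For $1\le j\le n$, let $T_j(h)=(1-c_j+m_jh)/D_j$. This affine map has slope $\pi_j\in(0,1)$ and a nonnegative intercept. Its fixed point is

$$
\phi_j=\frac{1-c_j}{D_j-m_j}\in(0,1],
$$

which is nonincreasing in $j$ by Lemma 1(c). For $1\le i,j\le n+1$, define

$$
H_{ji}=0\ \ (j>i),\qquad H_{ii}=-\frac{c_i}{K_i}\ \ (i\le n),\qquad H_{n+1,n+1}=0,\qquad H_{ji}=T_j(H_{j+1,i})\ \ (j<i).
$$

We claim that for $j<i$,

$$
H_{j+1,i}\le H_{ji}\le1,\qquad H_{ji}\ge H_{jj}\ge-\ell/2.\tag{16}
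$$

Both statements follow by downward induction on $j$. For the first, start from $H_{ii}\le0\le\phi_{i-1}$. If $H_{j+1,i}\le\phi_j$, then $H_{j+1,i}\le H_{ji}\le\phi_j$. Monotonicity of $\phi$ continues the induction.

For the second, we have $m_jH_{j+1,i}\ge-1$. This is trivial if $j=n$. If $j<n$, it follows from $H_{j+1,i}\ge-c_{j+1}/K_{j+1}$ and $m_j\le m_{j+1}\le K_{j+1}$. Hence $H_{ji}\ge-c_j/D_j\ge H_{jj}$. Finally, $K_j\ge2c_j/\ell$ gives $H_{jj}\ge-\ell/2$.

**Step 2: weights and vectors.** Set $\omega_{n+1}=1$. For $j=n,\dots,1$, determine $\omega_j$ from

$$
\sum_{i\ge j}\omega_i(H_{ji}-H_{j+1,i})(\ell+H_{ji})=0.\tag{17}
$$

By (16), the coefficient of $\omega_j$ is negative and the other coefficients are nonnegative. So $\omega_j\ge0$. In $\mathbb R^{n+1}$, define

$$
\bar x=(\sqrt{\omega_i})_i,\qquad\bar h_j=(\sqrt{\omega_i}H_{ji})_i,\qquad v_j=\bar x-\bar h_j,\qquad\mathcal C_j=\operatorname{conv}\{0,v_1,\dots,v_j\}.
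$$

Then $\bar h_{n+1}=0$ and $v_{n+1}=\bar x$. For $j\le n$, the vector $\Delta_j=v_{j+1}-v_j=\bar h_j-\bar h_{j+1}$ is supported on the coordinates $i\ge j$. Equation (17) says that $\langle\Delta_j,\ell\bar x+\bar h_j\rangle=0$. We claim that

$$
\langle\Delta_j,\kappa\bar x-v\rangle\le0\qquad\text{for all }v\in\mathcal C_j.\tag{18}
$$

By (16), replacing each factor $\ell+H_{ji}$ in (17) by $\ell+H_{jj}>0$ can only decrease the sum. Thus $\langle\Delta_j,\bar x\rangle\le0$, which is (18) for $v=0$.

For $k\le j$, the composition $T_k\circ\dots\circ T_{j-1}$ has the form $h\mapsto\alpha+\beta h$, with $\alpha\ge0$ and $0\le\beta\le1$. So $\bar h_k=\alpha\bar x+\beta\bar h_j$ on the coordinates $i\ge j$, and

$$
\langle\Delta_j,\kappa\bar x-v_k\rangle=\langle\Delta_j,\ell\bar x+\bar h_k\rangle=\big(\alpha+\ell(1-\beta)\big)\langle\Delta_j,\bar x\rangle\le0.
$$

This proves (18).

**Step 3: the identity (7).** Define

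$$
X_a=\|\bar x\|^2\ge1,\qquad E_a=\sum_{j=1}^n\sum_{i>j}\omega_i(1-H_{ji})^2+N-n.
$$

If $n=0$, then $X_a=1$ and $E_a=N$, and (7) holds. Otherwise fix a column $i$. In this step write $h_j=H_{ji}$ and $h_0=0$. For $j\le\min\{i,n\}$, put

$$
W_j=a+\sum_{k=1}^{j-1}(1-h_k)^2+2\sum_{k=1}^{j}h_k(b_k+m_kh_k-m_{k-1}h_{k-1}).
$$

We show by induction that $W_j=p_{j-1}+2c_jh_j+K_jh_j^2$. This holds for $j=1$, since $b_1=c_1$ and $K_1=2m_1$. If it holds for some $j<i$, then $D_jh_j=1-c_j+m_jh_{j+1}$ gives

$$
\begin{aligned}
W_j+(1-h_j)^2-2m_jh_jh_{j+1}&=p_{j-1}+1-\frac{(1-c_j+m_jh_{j+1})^2}{D_j}\\
&=p_j-2\pi_j(1-c_j)h_{j+1}-\pi_jm_jh_{j+1}^2.
\end{aligned}\tag{19}
$$

For $j<n$, adding $2b_{j+1}h_{j+1}+2m_{j+1}h_{j+1}^2$ and using (3) completes the induction.

For $i\le n$, we conclude that $W_i=0$. For $i=n+1$, (19) gives $W_n+(1-h_n)^2=p_n$. Sum these identities with weights $\omega_i$, and put $\bar h_0=0$:

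$$
aX_a+E_a-(N-n)+2\sum_{j=1}^n\langle\bar h_j,\,b_j\bar x+m_j\bar h_j-m_{j-1}\bar h_{j-1}\rangle=p_n.
$$

Since $b_j=\ell(m_j-m_{j-1})$, summation by parts turns the last sum into $\sum_jm_j\langle\Delta_j,\ell\bar x+\bar h_j\rangle=0$. As $p_N=p_n+N-n$, (7) follows.

**Step 4: the hard functions.** Let $U\in\mathbb R^{d\times(n+1)}$ have orthonormal columns $u_1,\dots,u_{n+1}$. Define

$$
A_0(s)=\|s\|^2-\frac{\kappa^2}{\ell^2}\|\bar x\|^2,\qquad A_i(s)=\Big\langle v_i,\frac\kappa\ell\bar x-U^\top s\Big\rangle\quad(1\le i\le n+1),
$$

$$
\Psi_U=\max_{0\le i\le n+1}A_i,\qquad f_U(y)=\tfrac12\|y\|^2+\min_s\Big\{\Psi_U(s)+\tfrac\ell2\|y-s\|^2\Big\}.
$$

The second term of $f_U$ is a Moreau envelope, so it is convex and $\ell$-smooth. Thus $f_U\in\mathcal S_1^\kappa(\mathbb R^d)$, and $\nabla f_U(y)=y+\ell(y-s_U(y))$, where $s_U(y)$ is the minimizing $s$. We need three properties.

*(P1) The minimizer of $f_U$ is $U\bar x$.*

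At $s=\kappa U\bar x/\ell$, all pieces $A_i$ vanish, and $\nabla A_{n+1}=-U\bar x=\ell(U\bar x-s)$. So $s=s_U(U\bar x)$ and $\nabla f_U(U\bar x)=0$.

*(P2) Let $1\le j\le n+1$. If $u_i^\top y=0$ for all $i\ge j$, then $\nabla f_U(y)=\gamma y-Uv$ for some scalar $\gamma$ and some $v\in\mathcal C_j$.*

Let $s$ solve the inner problem with $\Psi_U$ replaced by $\max_{0\le i\le j}A_i$. Optimality gives $\ell(y-s)=2\nu s-U\tilde v$, with $\nu\in[0,1]$ and $\tilde v\in\mathcal C_j$. Hence $s=\varsigma y+Uv/\ell$, where $\varsigma=\ell/(\ell+2\nu)$ and $v=\varsigma\tilde v\in\mathcal C_j$. For $j\le i\le n$, we have $\Delta_i\perp U^\top y$ and $v\in\mathcal C_i$. So by (18),

$$
A_{i+1}(s)-A_i(s)=\frac1\ell\langle\Delta_i,\kappa\bar x-v\rangle\le0.
$$

The omitted pieces therefore do not raise the maximum at $s$, and $s=s_U(y)$. This proves (P2).

*(P3) There is a constant $C$ such that $\sup_y\|\nabla f_U(y)-\nabla f_{U'}(y)\|\le C\|U-U'\|^{1/2}$ for all $U,U'$.*

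Outside a ball independent of $U$, we have $\Psi_U=A_0$. Hence $\sup_s|\Psi_U(s)-\Psi_{U'}(s)|\le C'\|U-U'\|$. Strong convexity of the two inner problems then gives $\ell\|s_U(y)-s_{U'}(y)\|^2\le2C'\|U-U'\|$.

**Step 5: the resisting oracle.** When the query $y_j$ arrives and $j\le n$, choose a unit vector $u_j$ orthogonal to $y_1,\dots,y_j,u_1,\dots,u_{j-1}$. After the output is announced, choose $u_{n+1}$ orthogonal to all queries, to $\hat x$, and to $u_1,\dots,u_n$. These choices can be made measurably, since $d\ge N+n+2$.

The answer $\bar g_j$ to $y_j$ is $\nabla f_U(y_j)$ with its components along the not yet chosen columns removed. These are the columns $u_i$ with $i>\min\{j,n\}$.

This answer does not depend on how those columns are later chosen. By (P2), it lies in the span of $y_j$ and the chosen columns. Any two completions of $U$ by columns orthogonal to $y_j$ differ by an orthogonal map $O$ that fixes this span pointwise. Since $\nabla f_{OU}(y_j)=O\nabla f_U(y_j)$, both completions give the same answer.

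We now bound the removed part. If $j\le n$ and $v\in\mathcal C_j$, then by (16) the coordinate $i>j$ of $v$ lies in $[0,\sqrt{\omega_i}(1-H_{ji})]$. If $j>n$, only the last coordinate is removed, and it lies in $[0,1]$ for all $v\in\mathcal C_{n+1}$. Therefore, for every sequence of queries and every output,

$$
\sum_{j=1}^N\|\bar g_j-\nabla f_U(y_j)\|^2\le E_a,\qquad\|\hat x-U\bar x\|\ge|u_{n+1}^\top(\hat x-U\bar x)|=1.\tag{20}
$$

This proves (i).

**Step 6: Gaussian noise.** Let $\mathbb Q$ be the law of the seed and answers when the algorithm receives $g_j=\bar g_j+w_j'$, with independent $w'_j\sim\mathcal N(0,\sigma^2I_d)$. The matrix $U$ is now a function of the seed and answers, and (20) still holds.

Fix $\delta\in(0,1)$. By compactness and (P3), there is a finite set $\mathcal U$ of matrices with orthonormal columns such that every $U$ has a neighbor $U'\in\mathcal U$ with

$$
\|(U-U')\bar x\|\le\delta,\qquad\sup_y\|\nabla f_U(y)-\nabla f_{U'}(y)\|\le\delta/\sqrt N.
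$$

The set $\mathcal U$ depends on neither the algorithm nor $\sigma$.

By Markov's inequality, $\sum_j\|w'_j\|^2\le2Nd\sigma^2$ with $\mathbb Q$-probability at least $1/2$. So for some fixed $U'\in\mathcal U$, there is an event $\Omega$ with $\mathbb Q(\Omega)\ge1/(2|\mathcal U|)$ on which this bound holds and $U'$ is a neighbor of $U$.

Let $\mathbb P$ be the law of the seed and answers for the fixed function $f_{U'}$ under Assumption 1. Under both laws, $g_j$ is conditionally Gaussian given the seed and the earlier answers. Thus

$$
\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(\frac1{2\sigma^2}\sum_j\big(\|w'_j\|^2-\|g_j-\nabla f_{U'}(y_j)\|^2\big)\Big).
$$

Integrating over $\Omega$ and using (20) gives

$$
\mathbb P\big(S\ge(1-\delta)^2\big)\ge\frac1{2|\mathcal U|}\exp\Big(-\frac{(\sqrt{E_a}+\delta+\sigma\sqrt{2Nd})^2}{2\sigma^2}\Big).
$$

Choosing first $\delta$ and then $\sigma_0$ small proves (ii). ∎

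### A.4 Proof of Lemma 2

Apply Proposition 1(i), with parameter $a$ and $t=1$, to RA-ITEM with parameter $a'$. By (5),

$$
p_N(a')\le a'X_a+E_a,
$$

with equality at $a'=a$. So $p_N$ is concave with supergradient $X_a\ge1$ at $a$. In particular, it is continuous and strictly increasing. We have $p_N(a)\ge a$. Also $p_k\le(1+\varrho_k)^2p_{k-1}$, so (11) gives $p_N(a)=O(a)$ as $a\to0$. Hence $p_N$ is a bijection of $(0,\infty)$.

For differentiability, fix $a_0$ and let $n=\min\{n_*(a_0),N\}$. The first $n$ steps of (2) are smooth in $a$ near $a_0$, which settles the case $n=N$. If $n<N$, then $c_{n+1}$ is locally Lipschitz and equals $1$ at $a_0$. Since $c_k$ is nondecreasing in $k$, we get $1-c_k=O(|a-a_0|)$ for all $k>n$. By (2),

$$
p_N(a)=p_n(a)+N-n+O(|a-a_0|^2).
$$

So $p_N$ is differentiable at $a_0$. A differentiable concave function is continuously differentiable, and its only supergradient is its derivative. ∎

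### A.5 Proof of Theorem 3

We first show that for all $R,E>0$ there are $a,t>0$ with

$$
tX_a=R^2,\qquad tE_a\le E,\qquad t\ge\mathcal E_N(R,E).\tag{21}
$$

By Lemma 2 and (7), the ratio $E_a/X_a$ is continuous. It is at most $p_N(a)$, so it tends to $0$ as $a\to0$. It equals $N$ at $a=\ell/2$.

If $E\le NR^2$, choose $a$ with $E_a/X_a=E/R^2$. Then $t=R^2/X_a=(aR^2+E)/p_N(a)$ satisfies (21). If $E>NR^2$, take $a=\ell/2$ and $t=R^2$. Letting $a\to\infty$ in the definition of $\mathcal E_N$ shows that $\mathcal E_N(R,E)\le R^2$.

**(i)** The upper bound is (5). The lower bound follows from (21) and Proposition 1(i).

**(ii)** By (6), the limit superior of the minimax EV@R is at most $\mathcal E_N(R,E)$. For the converse, take $0<E'<E$ and $0<\varepsilon<E-E'$. Apply (21) with $E'$, and then Proposition 1(ii). For small $\sigma$, every algorithm has an admissible $f$ with

$$
\mathbb P\big(S>\mathcal E_N(R,E')-\varepsilon\big)>\zeta.
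$$

Its V@R is therefore at least $\mathcal E_N(R,E')-\varepsilon$. The function $\mathcal E_N(R,\cdot)$ is concave, hence continuous on $(0,\infty)$. Let $\varepsilon\to0$ and $E'\uparrow E$, and use $\mathrm{V@R}\le\mathrm{CV@R}\le\mathrm{EV@R}$.

**(iii)** Let $I=\sup_a\{tp_N(a)-aR^2\}$. Letting $a\to0$ shows $I\geq0$, and $p_N(a)\le a+N$ shows $I<\infty$. Chernoff's inequality and (6) show that the limit inferior is at least $I$.

Now let $E>I$. The quotient $(aR^2+E)/p_N(a)$ is at least $t+(E-I)/(a+N)$, and it tends to $R^2>t$ as $a\to\infty$. So $\mathcal E_N(R,E)>t$. By (21) and Proposition 1(ii), the limit superior is at most $E$. Let $E\downarrow I$. ∎

## Appendix B. Proof of Theorem 4

**The method.** Let $k_0$ be the first index in $\{0,\dots,N\}$ with $p_{k_0}\ge2\sqrt\kappa$, or $k_0=N$ if there is none. Put $p=p_{k_0}$. By Lemma 1(a), $p\le3\sqrt\kappa$. Run RA-ITEM for $k_0$ steps. Then restart the indices, with $x_0=z_0$ equal to its output.

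The remaining $J+N-k_0$ steps use a scheme of Nesterov's estimate-sequence type [19]. Let

$$
B_j=\begin{cases}pj^2/J^2,&0\le j\le J,\\p+j-J,&j>J,\end{cases}\qquad\beta_j=B_j-B_{j-1},\qquad\nu_j=\frac{B_j}{B_j+\kappa},
$$

and iterate

$$
\begin{aligned}
y_j&=\frac{B_{j-1}x_{j-1}+\beta_jz_{j-1}}{B_j},\qquad x_j=y_j-\frac{g_j}{B_j+\kappa},\\
z_j&=z_{j-1}+\frac{\beta_j}{p}\big(\beta_j(y_j-z_{j-1})-(1-\nu_j)g_j\big).
\end{aligned}
$$

The output is the last $x_j$.

At every step, $\beta_j\le1$ and $\beta_j^2\le p\nu_j$. For $j\le J$, this follows from $\beta_j\le2pj/J^2$ and $B_j+\kappa\le4\kappa$. Steps with $j>J$ occur only if $p\ge2\sqrt\kappa$, and then $p\nu_j\ge p^2/(p+\kappa)\ge1$.

**The Lyapunov function.** We show that $\Phi_j=2B_j(f(x_j)-f(x_*))+p\|z_j-x_*\|^2$ satisfies $\Phi_j\le\Phi_{j-1}+\|w_j\|^2$. Drop the index $j$ from $\beta,\nu,g,w$. Put $e=z_{j-1}-x_*$ and $\delta=y_j-z_{j-1}$.

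Use convexity between $y_j$ and $x_{j-1}$, strong convexity between $y_j$ and $x_*$, and smoothness between $y_j$ and $x_j$. Since $\nabla f(y_j)=g-w$, these give

$$
\begin{aligned}
&2B_j(f(x_j)-f(x_*))-2B_{j-1}(f(x_{j-1})-f(x_*))\\
&\qquad\le2\langle g-w,\beta e-\nu g\rangle-\beta\|e+\delta\|^2+\nu(1-\nu)\|g\|^2\\
&\qquad\le\|w\|^2-2p\langle e,z_j-z_{j-1}\rangle-\beta^2\|\delta\|^2-\nu\|g\|^2.
\end{aligned}
$$

The last step uses $\beta\ge\beta^2$ and $-2\langle w,\beta e-\nu g\rangle\le\|w\|^2+\|\beta e-\nu g\|^2$. By Cauchy–Schwarz and $1+(1-\nu)^2/\nu\le1/\nu$,

$$
p\|z_j-z_{j-1}\|^2\le\frac{\beta^2}{p\nu}\big(\beta^2\|\delta\|^2+\nu\|g\|^2\big)\le\beta^2\|\delta\|^2+\nu\|g\|^2.
$$

Adding the two displays proves the claim. Inequality (5) bounds $\Phi_0$, and the final weight is $p+N-k_0\ge p_N(a)$. This proves (8).

**The risk bounds.** Strong convexity gives $2(f(\hat x)-f(x_*))\ge S$, so $\tau^f_{N+J}(\theta)\ge\tau_{N+J}(\theta)$ by Theorem 2. For the upper bound, take $a$ with $p_N^{-1}(\theta)<a\le2\sqrt\kappa$. Since $\theta/p_N(a)<1$, the noise terms in (8) have a finite exponential moment at level $\theta$. Hence $\tau^f_{N+J}(\theta)\le a/p_N(a)$. Let $a\downarrow p_N^{-1}(\theta)$. ∎
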